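# About the Complexity of Integer Tables with Prescribed Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the feasibility version of the integer multi-index transportation problem: decide whether a nonnegative integer table with given margins exists, where all numbers are encoded in binary. A *schema* specifies which margins are given and which indices may have arbitrarily many levels. Every other index has at most $d$ levels. The number of indices is part of the input.

We define the *width* $w$ of a schema and solve the problem in time $f(w,d)\cdot\varphi^{O(1)}$, where $\varphi$ is the encoding length. Conversely, consider any class of schemas that is closed under deleting indices and whose margins involve at most $k$ indices each. If its width is unbounded, then for some $d$ depending only on $k$ there is no polynomial time algorithm, unless every language in NP has polynomial size circuits for infinitely many input lengths. For a single schema, and for minor-closed classes of two-way margins, the hard cases are NP-hard. In particular, the problem is NP-hard for margins along a cycle with 17 levels per index.

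The algorithm applies Klein's bound for two-stage stochastic IPs recursively to programs in which linking variables and linking constraints alternate. The converse rests on a lemma about paths that avoid cliques.

## 1 Introduction

An integer program (IP) with small coefficients can often be solved efficiently if its matrix consists of small blocks that are only loosely coupled. The blocks of an $n$-fold IP are coupled by a few constraints [5], and those of a two-stage stochastic IP by a few variables [13, 18]. Both classes are fixed-parameter tractable, and so are their recursive versions, the tree-fold and multi-stage stochastic IPs [10]. The same was recently shown for 4-block IPs, which have one layer with both kinds of coupling [16, 19]. Nesting both kinds without restriction leads to NP-hardness [9].

One of the first applications of this theory was the multi-index transportation problem [5]. In this paper we ask for which systems of margins the feasibility version of that problem is tractable. Under the assumptions of Theorem 3 below, a single block structure accounts for all tractable cases.

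### 1.1 Tables with Prescribed Margins

Let $V$ be a finite set of indices, which we call *vertices*. Each $v\in V$ has a finite nonempty set $X_v$ of *levels*, and we write $X_U=\prod_{v\in U}X_v$. A *table* on $U$ is a vector $x\in\mathbb Z_{\ge0}^{X_U}$. We also view it as a multiset of elements of $X_U$, called *records*. For $F\subseteq U$, the *margin* $x|_F$ is the table obtained by restricting every record to $F$.

A *schema* $H=(V,\Gamma,T)$ consists of a simplicial complex $\Gamma$ on $V$ and a set $T\subseteq V$. Thus $\Gamma$ is closed under subsets and contains $\emptyset$ and all singletons. Its members are *faces*, and its maximal members are *facets*. The *order* of $H$ is the largest size of a face. Vertices in $T$ are *long*, and the others are *short*.

For a class $\mathcal C$ of schemas, the problem $\mathrm{TABLE}(\mathcal C,d)$ is the following.

> Given a schema $H\in\mathcal C$, level sets with $|X_v|\le d$ for all short $v$, and a table $b_F$ on every facet $F$, is there a table $x$ on $V$ with $x|_F=b_F$ for all facets $F$?

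Each $b_F$ is given as a full array of binary numbers, and $\varphi$ denotes the encoding length. The unknown table may have exponentially many entries. We always assume that the given margins agree on the intersections of facets, since the answer is negative otherwise. Hence $b_F$ is defined for every face $F$.

The closest earlier results concern a fixed schema. With one long vertex, the problem is an $n$-fold IP and can be solved in polynomial time [5]. With three vertices and all two-way margins, it is NP-hard even if one vertex has only three levels [6]. If all vertices are long, Atserias and Kolaitis [1] proved that it is polynomial for acyclic $\Gamma$ and NP-complete otherwise. They call it the global consistency problem for bags.

For constraint satisfaction [12] and for inference in graphical models [3], there are classifications of whole classes of structures, and they are governed by treewidth. We are not aware of an earlier classification of this kind for integer tables.

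### 1.2 Graver Elements of Two-Stage Stochastic IPs

Write $y\sqsubseteq z$ if $y_iz_i\ge0$ and $|y_i|\le|z_i|$ for all $i$. The *Graver elements* of an integer matrix $M$ are the $\sqsubseteq$-minimal nonzero integer vectors in its kernel. Every integer kernel vector $z$ is a sum of Graver elements $g\sqsubseteq z$. If $M$ has $N$ columns, at most $2N$ distinct summands are needed [4].

A two-stage stochastic matrix is the matrix of a system
$$A^{(i)}y^{(0)}+B^{(i)}y^{(i)}=0\qquad(i=1,\dots,n)$$
with $A^{(i)}\in\mathbb Z^{r\times s}$ and $B^{(i)}\in\mathbb Z^{r\times t}$.

**Theorem 1 (Klein [18]).** *There is a computable function $K$ with the following property. If all entries of a two-stage stochastic matrix have absolute value at most $\Delta$, then each of its Graver elements $y$ satisfies $\|y^{(i)}\|_1\le K(r,s,\Delta)$ for $0\le i\le n$.*

It is essential for us that this bounds the $1$-norm of each block and depends neither on $n$ nor on $t$.

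### 1.3 Our Results

The *graph* $G$ of a schema $H$ has the two-element faces as its edges, so every face is a clique. Conversely, we regard a graph as the complex formed by its vertices and edges. For $U\subseteq V$, the schema $H[U]$ consists of the faces and the long vertices contained in $U$. A class is *hereditary* if it contains every $H[U]$ whenever it contains $H$.

We need three further notions.

* A schema is *irreducible* if $G-F$ is connected or empty for every face $F$.
* The *border* $\partial v$ of a vertex $v$ is the set of vertices that lie both in a facet containing $v$ and in a facet not containing $v$.
* Two long vertices $u,v$ *cross* if $u\in\partial v$ and $v\in\partial u$.

The *width* of $H$ is the least $w$ such that every irreducible $H[U]$ has the following properties, where borders are taken in $H[U]$:

1. Every path in its graph has at most $w$ vertices.
2. The border of every long vertex has at most $w$ elements.
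3. No two long vertices cross.

If the third property fails for some irreducible $H[U]$, the width is infinite.

**Theorem 2.** *There is a computable function $f$ such that an instance whose schema has finite width $w$, and whose short vertices have at most $d$ levels, can be decided in time $f(w,d)\cdot\varphi^{O(1)}$. If a table exists, the nonzero entries of one can be listed in the same time.*

For the converse we assume $\mathrm{NP}\not\subseteq\text{i.o.-P/poly}$. This means that some language in NP needs circuits of superpolynomial size for all large input lengths.

**Theorem 3.** *For every $k$ there is a number $d_k$ such that the following holds for schemas of order at most $k$.*

1. *If $H$ has infinite width, then $\mathrm{TABLE}(\{H\},d_k)$ is NP-hard.*
2. *If $\mathcal C$ is hereditary and has unbounded width, then $\mathrm{TABLE}(\mathcal C,d_k)$ has no polynomial time algorithm unless $\mathrm{NP}\subseteq\text{i.o.-P/poly}$.*

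Under this assumption, a hereditary class of bounded order is therefore tractable for every fixed $d$ if and only if its width is bounded. For a single schema we obtain a dichotomy between P and NP-hardness for every choice of $T$. The cases $|T|=1$ and $T=V$ are the settings of [5] and [1].

The second part cannot be strengthened to NP-hardness. Fix $d\ge d_2$, and take the hereditary closure of a family of cycles with short vertices whose lengths grow sufficiently fast. By Theorem 2, the problem is easy on very long intervals of input lengths, so its NP-hardness would imply $\mathrm{NP}\subseteq\text{i.o.-P/poly}$. For minor-closed classes of two-way margins this effect disappears, and Section 5 gives a dichotomy between P and NP-hardness with three explicit obstructions.

As an example, let $s$ short vertices be cross-tabulated with each of $n$ long vertices, so that $\Gamma=K_{s,n}$. The width is at most $2s+1$, and the problem is fixed-parameter tractable in $s$ and $d$. In contrast, $K_{2,n}$ is NP-hard as soon as one of the two central vertices is long. Cycles with only short vertices are NP-hard as well, although they have treewidth two. For families related to this example, finiteness theorems for Markov bases were proved in [8, 14] by Noetherianity arguments.

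The proof of Theorem 2 uses *tree-shaped* IPs, in which two-stage and $n$-fold layers alternate. Their primal and dual treedepth can both be unbounded, and they need not be 4-block IPs. We show in Theorem 4 that they are fixed-parameter tractable.

The difficulty in Theorem 3 is that the schema is chosen by the class. A reduction has to supply all of its margins, including unwanted ones, without knowing a solution. We therefore split the information about a solution into a bounded number of shares, and route the shares so that no unwanted margin sees all of them. The following lemma makes this possible.

**Lemma 1.** *For every $k$ there is a number $p(k)$ with the following property. For every graph $G$ and all vertices $s,t$, there is a family of at most $p(k)$ $s$–$t$ paths such that every clique of size at most $k$ that is disjoint from some $s$–$t$ path is disjoint from a path of the family.*

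We do not optimize the functions $f$ and $p$. The hardness proofs use the binary encoding of the margins, and classes of unbounded order are not classified.

## 2 The Complexity of Schemas with Bounded Width

### 2.1 Tree-Shaped IPs

An integer matrix $M$ is *tree-shaped* with block size $D$ and height $h$ if it comes with the following structure.

* Its rows are partitioned into row blocks and its columns into column blocks, each of size at most $D$.
* The blocks are the nodes of a rooted tree. The root is a column block, and every edge joins a row block to a column block.
* Every path from the root to a leaf contains at most $h$ column blocks.
* The submatrix $M_{\rho\tau}$ of a row block $\rho$ and a column block $\tau$ is zero unless $\rho$ and $\tau$ are adjacent.

The degrees in the tree are not restricted. Let $\Delta\ge1$ bound the absolute values of the entries. The *load* of a vector $g$ is the maximum of the numbers $\|g_\tau\|_1$ over all column blocks $\tau$ and the numbers $\sum_\tau\|M_{\rho\tau}g_\tau\|_\infty$ over all row blocks $\rho$.

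**Lemma 2.** *The load of every Graver element of $M$ is at most $L(h,D,\Delta)$, for a computable function $L$.*

*Proof.* We use induction on $h$. Let $L$ be the bound for height $h-1$, with $L=1$ if $h=1$. Let $g$ be a Graver element, let $\tau$ be the root, and let $\rho_1,\dots,\rho_n$ be its children. If $n=0$, then $g$ is a signed unit vector, so assume $n\ge1$.

Consider a child $\sigma$ of some $\rho_i$, and let $M_\sigma$ be the matrix formed by the blocks in the subtree of $\sigma$. The rows of this subtree involve no other columns. Hence the restriction of $g$ to the subtree lies in the kernel of $M_\sigma$. Write it as a sign-compatible sum of Graver elements of $M_\sigma$. Each summand has load at most $L$. Let $C_i$ be the multiset of all summands obtained from the children of $\rho_i$.

Put $A^{(i)}=M_{\rho_i\tau}$. Let $B^{(i)}$ have one column $M_{\rho_i\sigma}c_\sigma$ for each $c\in C_i$, where $\sigma$ is the child from which $c$ came. After padding with zero rows and columns, these blocks form a two-stage stochastic matrix with $r=s=D$ and entries bounded by $\Delta L$. Its kernel contains the vector $y=(g_\tau,\mathbf 1,\dots,\mathbf 1)$, extended by zeros on the padding.

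We claim that $y$ is a Graver element. An integer kernel vector $y'\sqsubseteq y$ selects a vector $g'_\tau\sqsubseteq g_\tau$ and a submultiset of each $C_i$. Adding up the selected parts gives a kernel vector $g'\sqsubseteq g$ of $M$. If $y'\notin\{0,y\}$, then $g'\notin\{0,g\}$, which is impossible.

Theorem 1 now gives $\|g_\tau\|_1\le K$ and $|C_i|\le K$ for $K=K(D,D,\Delta L)$. The load at $\rho_i$ is at most $\Delta K+\Delta LK$, and the load at every block below $\rho_i$ is at most $LK$. So we can take $L(h,D,\Delta)=2\Delta LK$. ∎

#### Finding an Augmenting Step

Suppose that we want to solve $Mx=b$ with $x\ge0$ integral. Give each row block two new children with the submatrices $I$ and $-I$, and minimize the sum $c^Tx$ of the new variables. The height grows by at most one. The new program has an obvious solution of value $\|b\|_1$, and its optimum is zero exactly if the original system is feasible. From now on let $M$ be the new matrix, $N$ its number of columns, and $L$ its bound from Lemma 2.

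Given a solution $x$ and an integer $\lambda\ge1$, we search for a cheap kernel vector $g$ with $x+\lambda g\ge0$ by a dynamic program from the leaves to the root.

* For a column block $\tau$ and an integer vector $g_\tau$ with $\|g_\tau\|_\infty\le L$ and $x_\tau+\lambda g_\tau\ge0$, store the best cost of an extension to the subtree of $\tau$. This is $c_\tau^Tg_\tau$ plus, for each child $\rho$, the best cost at which the children $\sigma$ of $\rho$ produce $\sum_\sigma M_{\rho\sigma}g_\sigma=-M_{\rho\tau}g_\tau$.
* For a row block $\rho$, process its children one after another. Keep the best cost for every partial sum of $\infty$-norm at most $L$.

This takes $(2L+1)^{O(D)}$ operations per block. The result is at least as good as every admissible $g$ of load at most $L$. We run the dynamic program for all powers of two $\lambda\le\|b\|_1$ and apply the best step $\lambda g$.

To bound the number of steps, let $x^*$ be optimal and $\varepsilon=c^T(x-x^*)>0$. Write $x^*-x$ as a sign-compatible sum of at most $2N$ terms $\lambda_ig_i$, with Graver elements $g_i$ and positive integers $\lambda_i$. One of these terms improves the objective by at least $\varepsilon/(2N)$. It has $\lambda_i\le\|b\|_1$, because $x+\lambda_ig_i$ is feasible and the objective is integral and nonnegative. Rounding $\lambda_i$ down to a power of two shows that our step gains at least $\varepsilon/(4N)$. So $O(N\log(2+\|b\|_1))$ steps suffice, and we have proved the following.

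**Theorem 4.** *Let $M$ be tree-shaped with height $h$, block size $D$ and entries bounded by $\Delta$. In time $f(h,D,\Delta)\cdot\varphi^{O(1)}$ one can find a nonnegative integer solution of $Mx=b$ or decide that none exists. Here $f$ is computable and $\varphi$ is the encoding length.*

### 2.2 Proof of Theorem 2

We use the standard fact that two tables on $U$ and $U'$ with the same margin on $U\cap U'$ are margins of one table on $U\cup U'$. To construct it, pair up the records above each element of $X_{U\cap U'}$ by the northwest corner rule. This takes polynomial time, and the size of the support is at most the sum of the two given sizes. We call this *gluing*.

A *tree decomposition* of a set is a tree whose nodes carry subsets, called bags, such that the bags containing any given element form a nonempty subtree. If tables on the bags agree along each edge of the tree, repeated gluing yields a table that has all of them as margins.

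**Reduction to irreducible schemas.** Every face has at most $w$ vertices, because it induces an irreducible schema with a complete graph. We can therefore try all faces.

Suppose that $G-F$ is disconnected for a face $F$, and let $C$ be one of its components. Every face lies in $C\cup F$ or in $V\setminus C$. Solutions for $H[C\cup F]$ and $H[V\setminus C]$ both have the margin $b_F$, so they can be glued. Hence we may treat the two parts separately.

Each such split separates a pair of nonadjacent vertices, and no nonadjacent pair lies in both parts. So the recursion makes at most $|V|^2$ splits. From now on, let $H$ be irreducible.

**A hierarchy of the long vertices.** Let $\mathcal F(v)$ be the set of facets containing $v$. If two long vertices share a facet, their sets $\mathcal F(\cdot)$ are nested, because the vertices do not cross. For long $u,v$, call $u$ an ancestor of $v$ if $\mathcal F(u)\supseteq\mathcal F(v)$, breaking ties by a fixed linear order. This defines a forest on $T$. We turn it into a tree by adding a root $\bot$.

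Let $\Pi(v)\subseteq T$ consist of $v$ and its ancestors, and let $\Pi(\bot)=\emptyset$. For every facet $F$ we have $F\cap T=\Pi(v)$ for a unique node $v$, which we call the *home* of $F$. A facet contains a long vertex $u$ exactly if its home lies in the subtree of $u$.

Put $S_v=\partial v\setminus T$ for $v\in T$, and $S_\bot=\emptyset$. For every node $v$, let $U_v$ be the union of $S_v$, the sets $S_u$ for the children $u$ of $v$, and the sets $F\setminus T$ for the facets $F$ with home $v$.

**A tree decomposition.** Take a depth-first search tree of $G$, and give each node the bag consisting of itself and its ancestors. This is a tree decomposition in which every clique lies in a bag. Its bags and its paths have size at most $w$.

Now replace every long vertex $u$ in every bag by the set $S_u$. Since $S_u$ consists of neighbours of $u$, the bags containing a given short vertex still form a subtree. We obtain a tree decomposition $\mathcal D$ of $V\setminus T$ with bags of size at most $w^2$. Each set $S_u$ and each set $F\setminus T$ lies in one of its bags.

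For every $v\in T\cup\{\bot\}$, take a copy $\mathcal D_v$ of $\mathcal D$ in which each bag $B$ is replaced by $\Pi(v)\cup(B\cap U_v)$. For each child $u$ of $v$, join a node of $\mathcal D_u$ to a node of $\mathcal D_v$, chosen so that both bags contain $S_u$.

*Claim: The result is a tree decomposition of $V$.*

A long vertex $u$ occurs in all bags of the copies belonging to the subtree of $u$, and nowhere else. For a short vertex $z$, consider the smallest subtree of the hierarchy that contains the homes of all facets in $\mathcal F(z)$. We have $z\in S_u$ exactly if some of these homes lie in the subtree of $u$ and some do not. This holds exactly if the edge from $u$ to its parent belongs to that smallest subtree. Consequently $z\in U_v$ exactly if $v$ is one of its nodes. The occurrences of $z$ are connected within each of these copies, and the joining edges connect the copies. This proves the claim.

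Root the decomposition in $\mathcal D_\bot$. Every $\Pi(v)$ is a face, so a path from the root meets at most $w+1$ copies and has at most $w(w+1)$ nodes. Write the bag of a node $\tau$ as $\Pi_\tau\cup W_\tau$, where $\Pi_\tau$ is its long part. If $\sigma$ is a child of $\tau$, then $\Pi_\tau\subseteq\Pi_\sigma$. Assign each facet $F$ to a node $\tau$ in the copy of its home whose bag contains $F$. Then $F\cap T=\Pi_\tau$.

**The IP.** Introduce a table of variables for every bag. Require that adjacent tables agree on the intersection of their bags, and that each facet $F$ has the margin $b_F$ at its assigned node. By gluing, this system is feasible exactly if the instance is. We group it into blocks as follows.

* For a node $\tau$ and $y\in X_{\Pi_\tau}$, the variables at $\tau$ with long part $y$ form a column block $(\tau,y)$.
* For a child $\sigma$ of $\tau$ and $y\in X_{\Pi_\tau}$, the agreement equations with long part $y$ form a row block. Its parent is $(\tau,y)$, and its children are the blocks $(\sigma,y')$ with $y'$ extending $y$.
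* For a facet assigned to $\tau$ and $y\in X_{\Pi_\tau}$, the margin equations with long part $y$ form a row block, which is a leaf below $(\tau,y)$.

The matrix is tree-shaped with height $w(w+1)$, block size $d^{w^2}$ and $\Delta=1$. Each $\Pi_\tau$ lies in a facet, so $|X_{\Pi_\tau}|\le\varphi$ and the number of blocks is $\varphi^{O(1)}$. Theorem 4 and gluing complete the proof. ∎

## 3 Lower Bounds for Four Kinds of Schemas

In this section we prove hardness for the complexes that we will later find in every class of unbounded width. If a reduction produces negative or disagreeing margins, its input is a no-instance, and we treat it as such.

The first reduction simulates arithmetic by a flow with several commodities. This idea is due to Itai [15], and De Loera and Onn [6, 7] showed that three-way tables can encode arbitrary IPs. In particular, part (a) below is known. We need a version that keeps only a constant number of values at any time. We obtain it by building numbers digit by digit, as in the lower bound of [18]. A related hardness result for path-like IPs is given in [2].

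**Lemma 3.** *Subset Sum reduces in polynomial time to the table problem on each of the following graphs:*

*(a) the triangle, where one vertex has three levels;*

*(b) cycles with at most 17 levels per vertex, where any cycle length above a polynomial in the input size may be prescribed (the time is then also polynomial in that length);*

*(c) complete graphs with two levels per vertex.*

*Proof.* Let positive integers $a_1,\dots,a_r$ and a target $t$ be given.

**A network.** We construct a directed multigraph on nodes $1,\dots,n$ in which every arc $e$ leads from a node $e^-$ to a later node $e^+$. A *flow* assigns to each arc a vector $f_e\in\mathbb Z^3$ with coordinate sum zero that obeys given bounds $l_e\le f_e\le u_e$. At each node $i$, outflow minus inflow must equal a given vector $s_i$, which is zero unless stated otherwise.

Let $\alpha=(1,-1,0)$, $\beta=(0,1,-1)$ and $\gamma=(-1,0,1)$, so that $\alpha+\beta+\gamma=0$. By fixing one coordinate to zero, we can force an arc to carry a multiple of a chosen one of these vectors. We call that vector its *type*. An arc of type $\alpha$ that carries $y\alpha$ *stores* $y$.

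We create the nodes in order. An arc is *open* if its tail has been created and its head has not. One open arc, the *waste*, has no type. The following operations are available.

* *Zero.* A node without incoming arcs and with one outgoing arc produces the zero vector.
* *Choice.* A node without incoming arcs and with outgoing arcs of the three types produces $x\alpha,x\beta,x\gamma$ for some integer $x$. Bounds on the first arc enforce $x\in\{0,1\}$. A second node merges the other two arcs into the waste.
* *Addition.* A node merges two arcs of type $\alpha$ into one.
* *Copy.* A first node splits $y\alpha$ into arcs of types $\beta$ and $\gamma$, which must carry $-y\beta$ and $-y\gamma$. In the same way, a second node splits $-y\beta$ into $y\alpha$ and $y\gamma$, and a third splits $-y\gamma$ into $y\alpha$ and $y\beta$. A fourth merges $y\beta$ and $y\gamma$ into the waste. Two arcs now store $y$.

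Start with the waste and an accumulator, both zero. For each $j$, choose $x_j\in\{0,1\}$ and set $y=0$. Read the binary digits of $a_j$, starting with the most significant one. For each digit, double $y$ by a copy and an addition, and add a copy of $x_j$ if the digit is one. Then add $y=a_jx_j$ to the accumulator and merge $x_j$ into the waste.

Throughout this process, the vectors on the open arcs sum to zero. At the end, lead the accumulator into a node with $s_i=-t\alpha$ and the waste into a node with $s_i=t\alpha$.

At most seven arcs are open at any time, and every node has at most three incoming arcs. All coordinates stay within $\pm7\sum_ja_j$, and we use these values for the bounds not yet specified. The network has polynomial size. It has a flow exactly if $\sum_j a_jx_j=t$ has a solution in $\{0,1\}^r$.

**(a)** Represent a flow by a table $z(c,i,e)$, indexed by a coordinate $c\in\{1,2,3\}$, a node $i$ and an arc $e$. Put
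$$z(\cdot,e^-,e)=f_e-l_e,\qquad z(\cdot,e^+,e)=u_e-f_e,$$
and let all other entries be zero. With $+$ denoting summation over an index, the margins are
$$z(\cdot,+,e)=u_e-l_e,\qquad z(\cdot,i,+)=s_i-\sum_{e^-=i}l_e+\sum_{e^+=i}u_e,$$
$$z(+,e^-,e)=-\mathbf 1^Tl_e,\qquad z(+,e^+,e)=\mathbf 1^Tu_e,$$
and $z(+,i,e)=0$ if $i$ is not an end of $e$. They do not depend on the flow. Conversely, a nonnegative integer table with these margins defines the flow $f_e=z(\cdot,e^-,e)+l_e$.

**(b)** Take a cycle with positions $0,\dots,m-1$, where $m\ge n+3$. For a coordinate $c$, an arc $e$ and an end $i$ of $e$, define a record $R(c,i,e)$ with the levels

* $\mathrm{in}_c$ at positions $0,\dots,i-1$,
* $\bullet$ at position $i$,
* $e$ at positions $i+1,\dots,e^++1$,
* $\mathrm{out}_c$ at all later positions.

An arc that occurs at position $j$ is open just before node $j$ or enters node $j-1$. So each position needs at most $3+3+1+7+3=17$ levels.

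In the table that contains $R(c,i,e)$ with multiplicity $z(c,i,e)$, the pairs at consecutive positions have the following counts.

| Pair | Positions | Count |
|---|---|---|
| $(\mathrm{in}_c,\mathrm{in}_c)$ | $j-1,\ j$ | $\sum_{i>j}z(c,i,+)$ |
| $(\mathrm{in}_c,\bullet)$ | $i-1,\ i$ | $z(c,i,+)$ |
| $(\bullet,e)$ | $i,\ i+1$ | $z(+,i,e)$ |
| $(e,e)$ | $j,\ j+1$ with $e^-<j\le e^+$ | $z(+,e^-,e)$ |
| $(e,\mathrm{out}_c)$ | $e^++1,\ e^++2$ | $z(c,+,e)$ |
| $(\mathrm{out}_c,\mathrm{out}_c)$ | $j,\ j+1$ | $\sum_{e:\,e^++2\le j}z(c,+,e)$ |
| $(\mathrm{out}_c,\mathrm{in}_c)$ | $m-1,\ 0$ | $\sum_e z(c,+,e)$ |

All other pairs have count zero. We prescribe these counts, using the margins from (a).

Conversely, consider a record of any table with these counts. By the last row, it starts with some $\mathrm{in}_c$ and ends with $\mathrm{out}_c$ for the same $c$. It can leave $\mathrm{in}_c$ only through $\bullet$, say at position $i$. It then enters an arc $e$ incident with $i$, stays there until position $e^++1$, and continues with one fixed out-level. So the record is $R(c,i,e)$. The second, third and fifth rows show that the multiplicities of the records solve (a).

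**(c)** Start from (a), and create a vertex with levels $0,1$ for each level of each of the three indices. This gives three groups of vertices. Encode a record by the vector that has a one at each of its three levels.

The margins in (a) determine the total number of records, the number with a one at any given vertex, and the number with ones at any two given vertices. The last number is zero within a group. These numbers determine all two-way margins, which we prescribe.

In any solution, each record has at most one $1$ in each group. The total number of ones in a group equals the number of records, so each record has exactly one. Decoding the records gives a solution of (a). ∎

The fourth kind of complex is responsible for the condition on borders. A *book* with $n$ pages is a complex on vertices $v,w_1,\dots,w_n$ and a further nonempty vertex set $A$, with the following properties:

1. $A\cup\{v\}$ is not a face, but $(A\setminus\{a\})\cup\{v\}$ is a face for every $a\in A$.
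2. $\{v,w_i\}$ and $A\cup\{w_i\}$ are faces for every $i$.
3. No face contains two of the vertices $w_i$.

The graph $K_{2,n}$ is a book with $|A|=1$.

**Lemma 4.** *Given a book with $n$ pages, where $|A|$ is bounded by a constant, an instance of Exact Cover by 3-Sets on $n$ elements can be transformed in polynomial time into an equivalent table instance on the book. All vertices except $v$ have two levels.*

*Proof.* Let $S_1,\dots,S_N\subseteq\{1,\dots,n\}$ be the triples. Let $X_v=\{1,\dots,N\}$, and give all other vertices the levels $0,1$.

For $Z\subseteq X_v$ we define a table $x^Z$ with $2^{|A|-1}$ records for each $\xi\in X_v$. These records have level $\xi$ at $v$, and level $1$ at $w_i$ exactly if $i\in S_\xi$. On $A$ they run through all vectors of odd weight if $\xi\in Z$, and through all vectors of even weight otherwise.

If a face misses a vertex of $A$, its margin in $x^Z$ does not depend on $Z$, and we prescribe that margin. The remaining faces are $A$ and the sets $A\cup\{w_i\}$. Their margins depend only on $|Z|$ and on the numbers $|\{\xi\in Z:i\in S_\xi\}|$. We prescribe the margins for which $|Z|=n/3$ and all these numbers are one. Every exact cover $Z$ then gives a solution.

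Conversely, take any solution. The margin on $\{v,w_i\}$ determines the level of $w_i$ from the level of $v$. By the first property of a book, the records with level $\xi$ at $v$ form an array on $\{0,1\}^A$ whose line sums all equal one. Such an array is the indicator of the even vectors or of the odd vectors. So the solution is some $x^Z$, and the margins on $A\cup\{w_i\}$ show that $Z$ is an exact cover. ∎

## 4 Schemas of Unbounded Width

We first derive Theorem 3 from Lemma 1, and then prove the lemma.

### 4.1 About Reductions between Schemas

The first reduction stores a variable on a connected set of vertices, as is common for constraint satisfaction problems [12, 20]. Let $K_1,\dots,K_n$ be nonempty vertex sets, each connected in $G$. We call them *registers*. They may overlap. The *register complex* has the registers as its vertices, and a set of registers is a face if some face of $\Gamma$ meets all of them. It does not change when we replace $H$ by $H[U]$ for a set $U\supseteq\bigcup_jK_j$.

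**Lemma 5.** *An instance on the register complex with level sets $X'_j$ can be transformed into an equivalent instance on $\Gamma$ with level sets $X_v=\prod_{j:\,v\in K_j}X'_j$. The time is polynomial in the sizes of the two instances.*

*Proof.* Map a record $\xi$ to the record $\iota(\xi)$ that has the level $(\xi_j)_{j:\,v\in K_j}$ at $v$. For a face $F$, let $J(F)$ be the set of registers that it meets. The restrictions $\iota(\xi)|_F$ and $\xi|_{J(F)}$ determine each other. We use this correspondence to transfer the given margin on $J(F)$ to $F$, and set all other entries to zero. Then $\iota$ maps solutions to solutions.

Conversely, consider a record in a solution of the new instance. By the margins on the edges, adjacent vertices of $K_j$ hold the same value for register $j$. Since $K_j$ is connected, the record has the form $\iota(\xi)$. Every face of the register complex lies in some $J(F)$, so the preimages form a solution of the given instance. ∎

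The second reduction is a form of the Lawrence lifting. Let $A$ be a set such that $A\cup\{v\}$ is a face for every vertex $v$. The *link* of $A$ is the complex of all $J\subseteq V\setminus A$ with $J\cup A\in\Gamma$.

**Lemma 6.** *If $\Gamma$ has bounded order, an instance on the link of $A$ can be transformed in polynomial time into an equivalent instance on $\Gamma$. The vertices of $A$ get two levels, and the other level sets are unchanged.*

*Proof.* By induction it suffices to treat $A=\{a\}$. Let $N=b_\emptyset$ be the prescribed number of records, and let $E$ be the table on $V\setminus\{a\}$ whose entries all equal $N$. Its margins on faces can be written down directly and have polynomial encoding length.

On a face $J\cup\{a\}$, prescribe $b_J$ for level $0$ of $a$, and $E|_J-b_J$ for level $1$. On a face $F$ without $a$, prescribe $E|_F$. If $x$ solves the given instance, the table with slices $x$ and $E-x$ solves the new one. Conversely, the slice at level $0$ of a new solution solves the given instance. ∎

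We will use Lemma 1 in the following form. Put $q=k^2p(k)$.

**Lemma 7.** *Let $F',F''$ be nonempty faces of an irreducible schema of order at most $k$. There are at most $q$ induced paths, each from a vertex of $F'$ to a vertex of $F''$, such that every face containing neither $F'$ nor $F''$ is disjoint from one of them.*

*Proof.* Apply Lemma 1 to all pairs $s\in F'$, $t\in F''$, and shorten each path to an induced one. A face $F$ as in the statement misses some $s\in F'$ and some $t\in F''$. Since $G-F$ is connected, $F$ is disjoint from an $s$–$t$ path, and hence from one of the chosen paths. ∎

### 4.2 Proof of Theorem 3

Put $d_k=17^3\cdot2^q$. Galvin, Rival and Sands [11] proved that for all $t$ and $M$, every graph with a sufficiently long path contains $K_{t,t}$ as a subgraph or has an induced path on $M$ vertices. Therefore, a hereditary class $\mathcal C$ of unbounded width falls under one of the four cases below. The first case also proves the first part of the theorem.

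**Case 1: Two long vertices $u,v$ cross in an irreducible schema.**

There is a facet $F_u$ containing $u$ but not $v$, and a facet $F_v$ containing $v$ but not $u$. By the maximality of facets, a face that contains both $u$ and $v$ contains neither $F_u$ nor $F_v$.

Apply Lemma 7 to $F_u$ and $F_v$. Choose a minimal subfamily $Q_1,\dots,Q_r$ of the paths such that no face containing $u$ and $v$ meets all of them. Since $\{u,v\}$ is a face, we have $r\ge1$.

Use the registers $\{u\},\{v\},Q_1,\dots,Q_r$, and take the link of $\{Q_2,\dots,Q_r\}$. In the link, $\{u\}$ and $\{v\}$ are adjacent by minimality. The facets $F_u$ and $F_v$ make both of them adjacent to $Q_1$. The three together are not a face. So the link is the triangle graph.

Lemmas 3(a), 6 and 5, with three levels for $Q_1$, give NP-hardness for this one schema. Its short vertices get at most $3\cdot2^q$ levels. If the schema is $H[U]$, the same registers work in $H$.

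**Case 2: For every $t$, the graph of some member of $\mathcal C$ contains $K_{t,t}$.**

Use the $t$ edges of a perfect matching of $K_{t,t}$ as registers. Any two of them form a face of the register complex. Since they are disjoint, no face has more than $k$ of them.

Let $n\ge3$ be given and let $t$ be large. By Ramsey's theorem, there are $n+k$ registers such that, for each $i\le k$, either all or none of their $i$-element subsets are faces. So the faces among them are exactly the sets of size at most $j$, for some $2\le j\le k$.

Keep $n+j-2$ of these registers. The link of $j-2$ of them is the complete graph on $n$ vertices. The union of the registers induces a member of $\mathcal C$ with $O(n)$ vertices. Lemmas 3(c), 6 and 5 reduce Subset Sum to these members, with two levels per vertex.

**Case 3: Irreducible members of $\mathcal C$ have arbitrarily long induced paths.**

In such a member, let $P$ be a *longest* induced path. Let it have $M$ vertices and ends $s,t$. Apply Lemma 7 to $\{s\}$ and $\{t\}$. Each resulting path is induced, so it has at most $M$ vertices. Let $m$ be the largest integer with $(2m)^q\le M-4$. We may assume $m\ge2$.

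Call a subpath $I$ of $P$ *blind* for a subfamily of the paths if no face meets $I$ and all paths of the subfamily. Removing two vertices at each end of $P$ leaves a subpath that is blind for the whole family, because a face meeting it contains neither $s$ nor $t$.

We can therefore choose the smallest $r\le q$ such that some subpath $I$ with $(2m)^r$ vertices is blind for $r$ of the paths, say $Q_1,\dots,Q_r$. No subpath is blind for the empty family, so $r\ge1$. Cut $I$ into pieces $I_1,\dots,I_{2m}$ of equal size, numbered from $s$ to $t$. By the minimality of $r$, each piece is met by a face that also meets $Q_2,\dots,Q_r$.

Let $W_0$ be the part of $P$ from $s$ to the end of $I_1$, and let $W_m$ be the part from the start of $I_{2m-1}$ to $t$. For $0<i<m$, put
$$W_i=I_{2i-1}\cup I_{2i}\cup I_{2i+1}.$$
Use the registers $W_0,\dots,W_m,Q_1,\dots,Q_r$, and take the link of $\{Q_2,\dots,Q_r\}$. It has the following adjacencies.

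* $W_{i-1}$ and $W_i$ are adjacent, since both contain $I_{2i-1}$.
* $Q_1$ is adjacent to $W_0$ and $W_m$, by the faces $\{s\}$ and $\{t\}$.
* $Q_1$ is adjacent to no other $W_i$, since $I$ is blind.
* $W_i$ and $W_j$ are not adjacent if $|i-j|\ge2$, since $P$ is induced.

So the link is a cycle of length $m+2$.

The union of the registers induces a member of $\mathcal C$ with at most $(q+1)M=O(m^q)$ vertices. Each vertex lies in at most two of the sets $W_i$. Lemmas 6 and 5 thus transform every instance on this cycle with 17 levels into an instance of $\mathrm{TABLE}(\mathcal C,d_k)$ of polynomial size. This works for infinitely many $m$.

**Case 4: In the irreducible members of $\mathcal C$, all paths have at most $h$ vertices, but long vertices have arbitrarily large borders.**

Let $n$ be given, and take an irreducible member with a long vertex $v$ whose border is sufficiently large. For each $w\in\partial v$, choose a facet $F_w$ that contains $w$ but not $v$. Let $F_0$ be one of these facets. A face containing $v$ contains none of them.

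By Lemma 7 there are paths $Q_{w,1},\dots,Q_{w,q}$ from $F_0$ to $F_w$, with repetitions allowed, such that every face containing $v$ is disjoint from one of them. Put
$$Y_w=F_0\cup F_w\cup Q_{w,1}\cup\dots\cup Q_{w,q}.$$
These sets have at most $2k+qh$ elements. Since $w\in Y_w$, each set occurs for only boundedly many $w$. We now pass to a subset of $\partial v$ three times.

1. By the sunflower lemma, we may assume that any two sets $Y_w$ intersect in the same core $C\supseteq F_0$. Discard all $w\in C$, and call $Y_w\setminus C$ the *petal* of $w$.
2. By the pigeonhole principle, we may assume that for each $j$ the set $Q_{w,j}\cap C$ does not depend on $w$.
3. We may assume that no edge joins two different petals. Indeed, a depth-first search shows that every subgraph with $N$ vertices has fewer than $hN$ edges. The adjacency graph of the petals therefore has bounded average degree, and so it has an independent set of linear size.

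Keep $n$ vertices $w_1,\dots,w_n$, and put $K_j=\bigcup_iQ_{w_i,j}$. The set $K_j$ is connected, because its paths share a vertex of $F_0$. Each facet $F_{w_i}$ meets every $K_j$.

Now let $F$ be a face containing $v$. As a clique, it meets at most one of the $n$ petals. Choose $i$ such that $F$ meets no petal other than that of $w_i$, and choose $j$ such that $F$ is disjoint from $Q_{w_i,j}$. The other paths in $K_j$ use the same vertices of $C$, and $F$ misses their petals. Hence $F$ is disjoint from $K_j$.

Let $A$ be a minimal subfamily of $K_1,\dots,K_q$ such that no face containing $v$ meets all its members. It is nonempty. The vertices $w_i$ are adjacent to $v$ and pairwise nonadjacent. So the registers $\{v\},\{w_1\},\dots,\{w_n\}$, together with those in $A$, form a book with $n$ pages.

Their union induces a member of $\mathcal C$ with $O(n)$ vertices. Lemmas 4 and 5 reduce Exact Cover by 3-Sets to these members. Every vertex other than the long vertex $v$ gets at most $2^{q+1}$ levels.

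**Completing the proof.** Suppose that $\mathrm{TABLE}(\mathcal C,d_k)$ has a polynomial time algorithm, and take any language in NP.

In Case 1, the language is in P. In Cases 2 and 4, the required schemas and registers exist for every $n$ and have polynomial size. Using them as advice puts the language in P/poly.

In Case 3, Lemma 3(b) gives a constant $c$ such that inputs of length $\ell\ge2$ reduce to any cycle of length at least $\ell^c$. For each of the infinitely many available $m$, take $\ell=\lfloor m^{1/c}\rfloor$ and use the corresponding schema and registers as advice. This gives circuits of size $\ell^{O(1)}$ for infinitely many $\ell$. ∎

### 4.3 Proof of Lemma 1

If there are $k+1$ internally disjoint $s$–$t$ paths, they form the desired family. Otherwise we cut the graph into layers along a chain of minimum cuts, treat each layer by induction, and combine the results. Such chains and the induction on the connectivity are known from treewidth reduction [21] and flow-augmentation [17]. The additional step here is to combine paths from arbitrarily many layers into a bounded number of $s$–$t$ paths.

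*Proof.* We may assume that $s\ne t$ and that an $s$–$t$ path exists. Call a clique *relevant* if it has size at most $k$ and is disjoint from some $s$–$t$ path. A relevant clique contains neither $s$ nor $t$. So one path suffices if $k=0$ or if $s$ and $t$ are adjacent.

We define a bound $p(k,\lambda)$ for graphs in which $s$ and $t$ are adjacent or joined by at least $\lambda$ internally disjoint paths. Then $p(k)=p(k,1)$. We can take $p(0,\lambda)=1$ and $p(k,k+1)=k+1$. We proceed by induction on $k$ and, for fixed $k$, by downward induction on $\lambda$.

So let $s,t$ be nonadjacent, and let $P_1,\dots,P_\lambda$ be a largest family of internally disjoint $s$–$t$ paths, with $1\le\lambda\le k$.

**Layers.** A *cut* is a set $S\subseteq V\setminus\{s,t\}$ of size $\lambda$ that meets every $s$–$t$ path. Cuts exist by Menger's theorem, and a cut has exactly one vertex on each $P_a$. Let $R(S)$ be the component of $s$ in $G-S$. It contains exactly those vertices of $P_a$ that come before $S$, and its neighbourhood is $S$.

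Take a maximal chain $R_1\subsetneq\dots\subsetneq R_r$ of such components, with cuts $S_1,\dots,S_r$. Put $R_0=\emptyset$, $S_0=\{s\}$, $R_{r+1}=V\setminus\{t\}$ and $S_{r+1}=\{t\}$. The *layers* are
$$V_i=(R_{i+1}\cup S_{i+1})\setminus R_i\qquad(0\le i\le r).$$
Each $P_a$ meets $V_i$ in its segment from $S_i$ to $S_{i+1}$. Both $R_i$ and $R_i\cup S_i$ increase with $i$, so
$$V_i\cap V_j\subseteq S_{i+1}\cap S_j\qquad\text{for }i<j.\tag{1}$$

Every nonempty relevant clique $F$ lies in a layer. To see this, take the largest $i$ with $F\cap R_i=\emptyset$. Then $F$ meets $R_{i+1}$, and so $F\subseteq R_{i+1}\cup S_{i+1}$.

A *passage* of layer $i$ is a path in $G[V_i]$ that meets $S_i$ exactly in its first vertex and $S_{i+1}$ exactly in its last vertex. Every $s$–$t$ path contains a passage of each layer: stop the path at its first vertex in $S_{i+1}$, and start at the last vertex in $S_i$ up to that point. Hence a relevant clique in $V_i$ is disjoint from some passage of layer $i$.

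If such a clique misses a vertex $z\in S_i\cap S_{i+1}$, it is disjoint from the path $P_a$ through $z$, because this path meets $V_i$ only in $z$. We put $P_1,\dots,P_\lambda$ into our family, which handles these cliques and the empty one.

**Claim 1.** *Let $N=4^\lambda p(k-1)+p(k,\lambda+1)$. In each layer $i$ we can select at most $N$ passages, each with at least two vertices, such that every relevant clique $F$ with $S_i\cap S_{i+1}\subseteq F\subseteq V_i$ is disjoint from one of them.*

*Proof of the claim.* Group the cliques by $Z=F\cap(S_i\cup S_{i+1})$. There are at most $4^\lambda$ groups. For each group, the sets $S_i\setminus Z$ and $S_{i+1}\setminus Z$ are disjoint and nonempty. Form $G_Z$ from $G[V_i]-Z$ by merging the first set into a vertex $s'$ and the second into a vertex $t'$.

A passage avoiding $Z$ gives an $s'$–$t'$ path with the same inner vertices, and conversely. In particular, $F\setminus Z$ is a clique of $G_Z$ that is disjoint from some $s'$–$t'$ path. If $Z\ne\emptyset$, it has at most $k-1$ vertices, so $p(k-1)$ passages suffice for the group.

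Let $Z=\emptyset$. We show that $s',t'$ are adjacent or joined by $\lambda+1$ internally disjoint paths, so that $p(k,\lambda+1)$ passages suffice. Otherwise, by Menger's theorem, a set $S\subseteq R_{i+1}\setminus(R_i\cup S_i)$ of at most $\lambda$ vertices meets all passages. It then meets all $s$–$t$ paths and is a cut.

The set $R_i\cup S_i$ is connected, contains $s$ and misses $S$, so $R_i\subsetneq R(S)$. Every $P_a$ meets $S$ before $S_{i+1}$, so $R(S)$ misses $S_{i+1}$ and $R(S)\subsetneq R_{i+1}$. This contradicts the maximality of the chain and proves the claim.

Number the selected passages of each layer with numbers from $1$ to $N$. Give each of them a type $(a,b)$ such that its first vertex lies on $P_a$ and its last vertex lies on $P_b$. Fix a number and a type, and let $Q_1,\dots,Q_n$ be the corresponding passages, lying in layers $i_1<\dots<i_n$.

**Claim 2.** *For each residue class modulo four there is an $s$–$t$ walk that, for every index $l$ in the class, meets $V_{i_l}$ only in vertices of $Q_l$.*

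*Proof of the claim.* Let $Q_j$ lead from $x_j$ to $y_j$. Since it has at least two vertices, $x_j\notin S_{i_j+1}$ and $y_j\notin S_{i_j}$. Hence $x_1,\dots,x_n$ are distinct and appear in this order on $P_a$. The same holds for $y_1,\dots,y_n$ on $P_b$. With $x_{n+1}=t$ and $y_0=s$, we have
$$P_a\cap V_{i_l}\subseteq P_a[x_l,x_{l+1}],\qquad P_b\cap V_{i_l}\subseteq P_b[y_{l-1},y_l].\tag{2}$$

We may assume that the class contains an index. Let $j$ be its first one, and follow $P_a$ from $s$ to $x_j$. Then traverse $Q_j$. If $j+4>n$, follow $P_b$ to $t$. Otherwise follow $P_b$ to $y_{j+2}$, traverse $Q_{j+2}$ backwards, follow $P_a$ from $x_{j+2}$ to $x_{j+4}$, and repeat with $j+4$ in place of $j$.

Let $l$ be in the class. Each segment that we take along $P_a$ ends at or before $x_l$, or starts at or after $x_{l+2}$. Each segment that we take along $P_b$ starts at or after $y_l$, or ends at or before $y_{l-2}$. By (2), these segments meet $V_{i_l}$ only in $x_l$ and $y_l$. By (1), any other passage on the walk can meet $V_{i_l}$ only in its ends, and those ends lie on the segments. This proves the claim.

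For each number, type and residue class, add to our family an $s$–$t$ path contained in the walk from Claim 2. A clique in $V_{i_l}$ that is disjoint from $Q_l$ is disjoint from the path for the class of $l$. By Claim 1, every relevant clique is now handled. We can therefore take $p(k,\lambda)=\lambda+4\lambda^2N$. This number is at least $p(k,\lambda+1)$, so it also covers graphs with more than $\lambda$ disjoint paths. ∎

## 5 Two-Way Margins

A schema of order at most two is a graph in which some vertices are marked as long. Call a class of such schemas *minor-closed* if it is closed under deleting vertices and edges, making long vertices short, and contracting edges between short vertices.

**Theorem 5.** *Let $\mathcal C$ be a minor-closed class of schemas of order at most two. Then $\mathrm{TABLE}(\mathcal C,17)$ is NP-hard if $\mathcal C$ contains*

1. *the triangle with two long vertices, or*
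2. *all cycles with only short vertices, or*
3. *all graphs $K_{2,n}$ with one long vertex, which lies on the side of size two.*

*Otherwise $\mathcal C$ has bounded width, and $\mathrm{TABLE}(\mathcal C,d)$ can be solved in time $f(d)\cdot\varphi^{O(1)}$ for a computable function $f$ depending on $\mathcal C$.*

*Proof.* Hardness follows from Lemmas 3(a), 3(b) and 4. For the other direction, suppose that $\mathcal C$ has unbounded width. An irreducible graph with at least three vertices is 2-connected, and smaller ones have width at most two.

If two long vertices cross in an irreducible member, the edge between them lies on a cycle. This gives the triangle with two long vertices as a minor.

If the irreducible members have arbitrarily long paths, we use the classical fact that a 2-connected graph with a sufficiently long path has a long cycle. Then $\mathcal C$ contains all cycles.

In the remaining case, paths in irreducible members have bounded length, and long vertices $v$ in them have arbitrarily large degree. Take a minimal subtree of $G-v$ that contains all neighbours of $v$. It has many vertices and only short paths, so it has many leaves. By minimality, all its leaves are neighbours of $v$. Make its vertices short, contract its inner vertices into one, and delete the surplus vertices and edges. This gives $K_{2,n}$ with the long vertex $v$ on the side of size two, for arbitrarily large $n$.

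So a class that contains none of the three obstructions has bounded width, and Theorem 2 applies. ∎

## References

[1] A. Atserias and P. G. Kolaitis. Structure and complexity of bag consistency. In *PODS*, 2021. arXiv:2012.12126.

[2] M. Briański, A. Lassota, K. Pekárková, M. Pilipczuk, and J. Reuter. On integer programs that look like paths. arXiv:2510.22430, 2025.

[3] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *UAI*, 2008. arXiv:1206.3240.

[4] W. Cook, J. Fonlupt, and A. Schrijver. An integer analogue of Carathéodory's theorem. *J. Combin. Theory Ser. B*, 40, 1986.

[5] J. A. De Loera, R. Hemmecke, S. Onn, and R. Weismantel. N-fold integer programming. *Discrete Optim.*, 5, 2008.

[6] J. A. De Loera and S. Onn. The complexity of three-way statistical tables. *SIAM J. Comput.*, 33, 2004.

[7] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 17, 2006.

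[8] J. Draisma and F. M. Oosterhof. Markov random fields and iterated toric fibre products. *Adv. in Appl. Math.*, 97, 2018.

[9] E. Eiben, R. Ganian, D. Knop, S. Ordyniak, M. Pilipczuk, and M. Wrochna. Integer programming and incidence treedepth. In *IPCO*, 2019. arXiv:2012.00079.

[10] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin, and S. Onn. An algorithmic theory of integer programming. arXiv:1904.01361, 2019.

[11] F. Galvin, I. Rival, and B. Sands. A Ramsey-type theorem for traceable graphs. *J. Combin. Theory Ser. B*, 33, 1982.

[12] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 54, 2007.

[13] R. Hemmecke and R. Schultz. Decomposition of test sets in stochastic integer programming. *Math. Program.*, 94, 2003.

[14] C. J. Hillar and S. Sullivant. Finite Gröbner bases in infinite dimensional polynomial rings and applications. *Adv. Math.*, 229, 2012.

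[15] A. Itai. Two-commodity flow. *J. ACM*, 25, 1978.

[16] K. Jansen, F. Ohnesorge, and C. Wambsganz. A fixed-parameter algorithm for 4-block integer programming. arXiv:2609.23711, 2026.

[17] E. J. Kim, S. Kratsch, M. Pilipczuk, and M. Wahlström. Solving hard cut problems via flow-augmentation. In *SODA*, 2021.

[18] K.-M. Klein. About the complexity of two-stage stochastic IPs. *Math. Program.*, 192, 2022. We use Theorem 2 of the arXiv version of January 2019.

[19] M. Koutecký, A. Lassota, and K. Ligthart. 4-block integer programming is in FPT. arXiv:2609.26746, 2026.

[20] D. Marx. Can you beat treewidth? *Theory Comput.*, 6, 2010.

[21] D. Marx, B. O'Sullivan, and I. Razgon. Finding small separators in linear time via treewidth reduction. *ACM Trans. Algorithms*, 9, 2013.
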